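# The Cost of Beating First-Order Guidance above a Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted sampling with a pretrained score-based generative model asks for samples from $q\propto wp$, given the scores of $p$ and a smooth weight $w$. Kim, Lee, Kim and de Veciana approximate the required guidance from two score evaluations, bound the error, and use the bound to schedule the guidance strength. We study what it costs to do better in the worst case. We allow any randomized adaptive algorithm that knows $w$ and makes exact queries to the score and its derivatives, of total cost $n$, at $\ell$ noise levels above a noise floor. The base distribution lies in a ball in $\mathbb R^d$ whose radius $B$ is at most a small constant times the norm of the noise at the floor.

We construct finitely supported examples that defeat every algorithm with $n\le e^{cd/\ell}$. For these algorithms, a sharpened form of the first-order error bound is optimal for weak weights, including its constant. At high noise, none of them has appreciably smaller mean squared error than zero guidance on all the examples. Conversely, for $\ell\le d$ and $1/B$-Lipschitz $\log w$, cost $e^{O((d/\ell)\log 2\ell)}$ gives any constant accuracy, with exact arithmetic and unlimited computation. It follows that early-stopped weighted sampling can need $\Omega(d/\log d)$ score evaluations, whereas $\widetilde O(\sqrt d)$ are known to suffice without a weight.

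## 1. Introduction

A score-based generative model (SGM) trained on a distribution $p$ can be steered toward $q\propto wp$ by adding a guidance term to its score. The exact term is a posterior expectation, and training-free methods approximate it. Some expand $w$ around the denoised estimate [1, 2]. Others spend more computation on second-order information [5], repeated denoising [3] or particles [4].

Kim et al. [1] argue for the inexpensive end of this range. Their method, LAGS, evaluates the score twice at the current noise level. They bound its error by the posterior variance and derive a scheduler that weakens the guidance when this bound is large. Their analysis leaves open what the more expensive methods could guarantee. Could Hessians, higher derivatives, many particles or a few steps of lookahead improve the bound?

We answer this question for algorithms that query the model at or above a noise floor $t_0>0$. Every fixed time grid has such a floor, and for LAGS it is the current time. Our results concern data whose radius is at most a small constant times the norm of the noise at the floor. They are worst-case and asymptotic in $d$.

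**Optimality of First-Order Guidance.** We sharpen the bound of [1] to a third-moment bound. Improving it by any fixed factor, even one percent, costs $e^{\Omega(d/\ell)}$ with $\ell$ noise levels. At high noise, the same cost is needed to guarantee any fixed relative gain over zero guidance in the risk that the scheduler of [1] targets. The scores are exact and may be queried anywhere.

**A Nearly Tight Trade-Off.** For Lipschitz log-weights and constant accuracy, we match the exponent up to a factor $O(\log 2\ell)$, with unlimited computation. Weighted sampling at polynomial cost therefore needs $\Omega(d/\log d)$ noise levels above the floor, and $O(d)$ levels suffice. For unweighted sampling, the number of score evaluations was recently settled at $\widetilde\Theta(\sqrt d)$ for polynomially accurate scores [6, 7].

## 2. Background on SGMs

Let $Y\sim p$ and $X_t=\sqrt{\bar\alpha_t}\,Y+\sqrt{1-\bar\alpha_t}\,Z$. Here $Z$ is standard Gaussian and $\bar\alpha_t\in(0,1)$ is strictly decreasing on $(0,T]$. Let $p_t$ be the density of $X_t$, and define $q_t$ likewise from $q\propto wp$. Put
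$$a_t=\frac{\sqrt{\bar\alpha_t}}{1-\bar\alpha_t},\qquad \lambda_t=\frac{\bar\alpha_t}{1-\bar\alpha_t}.$$
On the scale of the data, the noise at time $t$ has norm about $\sqrt{d/\lambda_t}$. The posterior of $Y$ given $X_t=x$ is proportional to
$$\exp\big(a_tx\cdot y-\lambda_t|y|^2/2\big)\,p(dy).\tag{1}$$
Write $\mathbb E_x$, $\mu$ and $\Sigma$ for its expectation, mean and covariance. Differentiating under the integral gives the exact guidance
$$g(x,t)=\nabla\log q_t(x)-\nabla\log p_t(x)=a_t\,\frac{\mathbb E_x[w(Y)(Y-\mu)]}{\mathbb E_x[w(Y)]}.\tag{2}$$

**Access Model.** Fix $t_0\in(0,T)$. A *query* $(s,x,\alpha)$ consists of a time $s\in[t_0,T]$, a point $x\in\mathbb R^d$ and a nonzero multi-index $\alpha$. It returns the exact values $\partial^\beta\log p_s(x)$ for all $0\ne\beta\le\alpha$. Equivalently, it returns the posterior moments $\mathbb E_x[Y^\beta]$ for $\beta\le\alpha$. Its *cost* is $\prod_i(\alpha_i+1)$, the size of the corresponding finite-difference stencil. A full score evaluation costs $2d$, and a full derivative tensor of fixed order costs $\mathrm{poly}(d)$.

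An *$(n,\ell)$-algorithm* makes queries of total cost at most $n$ at no more than $\ell$ distinct times. It may be randomized, and it may choose times, points and orders adaptively. It knows $w$ completely and has unlimited computation and memory.

## 3. Limits of Weighted Sampling via SGMs

**Overview.** We first sharpen the error bound of [1]. We then show that it cannot be improved cheaply, and give an algorithm whose cost nearly matches the lower bound.

### 3.1 Accuracy of the First-Order Approximation

We use the weight class of [1].

**Assumption 1** (Smooth weight). The weight is $C^2$, with $w\ge m>0$, $|\nabla\log w|\le\eta$ and $\|\nabla^2w\|\le\eta_2$ on $\mathbb R^d$.

**Assumption 2** (Bounded support). The law $p$ is supported in $\{|y|\le B\}$.

Kim et al. write $p$ as a density, while we allow atoms. Their remaining regularity constants are automatically finite for $t>0$.

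As its finite-difference step tends to zero, unscheduled LAGS converges to
$$g^{(1)}(x,t)=\nabla_x\log w(\mu)=a_t\Sigma\,\nabla\log w(\mu).$$
In this limit, Theorem 1 of [1] bounds $|g-g^{(1)}|$ by
$$u(x,t)=\frac{\eta_2}{2m}\Big(\gamma_t+\frac{(1+(1-\bar\alpha_t)\zeta_t)\,\eta}{\sqrt{\bar\alpha_t}}\Big)\operatorname{tr}\Sigma .$$
Here $\gamma_t$ bounds the conditional score $a_t(y-\mu)$ on the support of $p$, and $\zeta_t$ bounds $\|\nabla^2\log p_t\|$. A small change to their proof gives a better bound.

**Proposition 1** (Third-moment bound). *Let $M=\sup_{|v|=1}\mathbb E_x\big[|Y-\mu|^2\,|v\cdot(Y-\mu)|\big]$. Under Assumptions 1–2,*
$$|g-g^{(1)}|\le U(x,t):=\frac{a_t\eta_2}{2m}\big(M+\eta\|\Sigma\|\operatorname{tr}\Sigma\big)\le u(x,t).$$

### 3.2 The Cost of Any Improvement

**Theorem 1** (Lower bound). *Let $\delta,\kappa\in(0,1)$. There are $c>0$ and $d_0$ depending only on $\delta,\kappa$, and $\kappa_0\in(0,1)$ depending only on $\delta$, with the following property.*

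*Let $d\ge d_0$, $B>0$ and $\lambda_{t_0}B^2\le cd$. Then there are a weight $w$ and a family $\mathcal P$ of finitely supported laws, satisfying Assumptions 1–2, such that (a)–(c) hold whenever $n\ge2$, $\ell\ge1$ and*
$$\ell\log n\le cd .$$

*(a) Sampling. Suppose $\lambda_{t_0}B^2\ge1/c$. For every $(n,\ell)$-algorithm there is $p\in\mathcal P$ for which the output law is at total variation distance at least $(1-\delta)\kappa/2$ from $q_{t_0}$. By comparison, $\mathrm{TV}(p_{t_0},q_{t_0})\le(1+\delta)\kappa/2$ for every $p\in\mathcal P$.*

*(b) Pointwise guidance. Suppose $\kappa\le\kappa_0$. Then $\eta B\le1$ and $\eta_2B^2\le m$. For every $t\ge t_0$ and every $(n,\ell)$-algorithm with output $\hat g$, some $p\in\mathcal P$ has*
$$\mathbb E\,|\hat g-g(0,t)|\ \ge\ \max\{(1-\delta)\,U(0,t),\ c\,a_tB\}.$$

*(c) Guidance risk. Suppose $t\ge t_0$ and $\lambda_tB^2\le1$. For every $(n,\ell)$-algorithm that receives $X\sim q_t$ and returns $\hat g(X)$, some $p\in\mathcal P$ has*
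$$\mathbb E\,|\hat g(X)-g(X,t)|^2\ \ge\ (1-\delta)\,\mathbb E\,|g(X,t)|^2\ \ge\ c\,a_t^2B^2 .$$

The proofs are in Appendix B.

**Remark 1** (The constant is optimal). Two score evaluations achieve the bound $U$, up to an arbitrarily small finite-difference error. By (b) with $t_0=t$, achieving $(1-\delta)U$ at the same noise level requires cost $e^{\Omega(d)}$, whatever derivatives are used.

The original bound $u$ is optimal up to a constant factor. Indeed, when $\lambda_tB^2=1$ one may take $\gamma_t=2a_tB$ and $(1-\bar\alpha_t)\zeta_t=1$. This gives $u\le2a_tB$ on the instances in (b).

**Remark 2** (Limits of scheduling). The scheduler $\tau(t)$ of [1] minimizes an upper envelope of the risk in (c), derived under an orthogonality assumption. Under Assumptions 1–2 alone and for $\lambda_tB^2\le1$, no scheduler guarantees a fixed relative gain over $\tau\equiv0$. This remains true if scalar scheduling is replaced by any computation within the budget. The effect of the weight need not be small, since $\kappa$ may be close to $1$.

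### 3.3 A Nearly Matching Algorithm

Exact scores above the floor do contain the missing information. It can be recovered by interpolation across noise levels.

**Theorem 2** (Upper bound). *For every $\varepsilon\in(0,1)$ there is $C$ with the following property. Suppose Assumptions 1–2 hold, $\eta B\le1$ and $\lambda_{t_0}B^2\le d$. Using any $\ell$ prescribed distinct times in $[t_0,T]$ and cost*
$$n\le Cd^2\ell\,(2\ell)^{Cd/\ell},$$
*an algorithm can sample from $q_{t_0}$ within total variation $\varepsilon$. At the same cost it can estimate $g(x,t)$, for any given $x$ and $t\ge t_0$, with expected error at most $\varepsilon a_tB$. If $\ell\ge Cd$, then $Cd^2$ ordinary score evaluations suffice.*

**Corollary 1** (Trade-off). *There are absolute constants $\varepsilon_0,c,C>0$ such that the following holds for large $d$, $1\le\ell\le d$ and $1/c\le\lambda_{t_0}B^2\le cd$. Let $n^*$ be the least cost at which an $\ell$-level algorithm samples $q_{t_0}$ within total variation $\varepsilon_0$, for all $w,p$ satisfying Assumptions 1–2 with $\eta B\le1$. Then*
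$$c\,\frac d\ell\ \le\ \log n^*\ \le\ C\,\frac d\ell\,\log(2\ell).$$
*Any algorithm with this guarantee that uses ordinary score evaluations needs $\Omega(d/\log d)$ of them.*

**Relation to Existing Results.** Chen et al. [7] sample the early-stopped base law with $\widetilde O(\sqrt d)$ evaluations, relying only on scores at or above the stopping level. For example, take $\lambda_{t_0}=2$ and $B^2=cd/2$. Then $p_{t_0}$ costs $\widetilde O(\sqrt d)$ evaluations and $q_{t_0}$ costs $\widetilde\Omega(d)$, although $w$ varies by a factor of at most $e^2$ on the ball.

**Remark 3** (Role of the floor). Some condition of the form $\lambda_{t_0}B^2=O(d)$ is necessary for this separation. If $\lambda_{t_0}B^2\ge d/\varepsilon^2$, a sample at the floor locates $Y$ within expected distance $\varepsilon B$. Rejection sampling then reduces the weighted problem to the unweighted one, with error $O(\varepsilon)$.

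## 4. The Hard Instance

**Setup.** Almost all the mass lies on points $(\sigma,\dots,\sigma,z_i)$ of a scaled hypercube. The repeated sign $\sigma$ is a coarse feature, visible at high noise. The vector $z_i$ is one of exponentially many nearly orthogonal codewords, each carrying a label $f_i=\pm1$. On these points the weight is proportional to $1+\kappa f_i$.

The base law ties the two parts together through $\sigma=\xi f_i$, for a hidden sign $\xi$. The guidance must therefore push the coarse feature toward $\xi$.

**Hiding the Sign from Exact Scores.** The noisy versions of these two laws are extremely close, but exact queries can still distinguish them. We add a *mask* of exponentially small total mass, consisting of atoms in a larger cube with Gaussian fluctuations in their weights.

The algorithm can combine its answers with arbitrarily large coefficients, so it might cancel the mask and keep the signal. The main step, Lemma 2, rules this out: a combination that is large at one hypercube point is large on a substantial part of the larger cube. Its proof splits the coordinates into $O(\ell)$ blocks. Each block either eliminates one noise level or is moved to a random position, at a loss polynomial in $n$. The total loss $n^{O(\ell)}$ produces the exponent $d/\ell$.

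## 5. Conclusion

Above a sufficiently high noise floor, the worst-case guarantee of first-order guidance cannot be improved at polynomial cost without nearly linearly many noise levels. A factor $\log 2\ell$ between our exponents remains open. The constants in Theorem 1 are small, so it makes no prediction for a particular image model. Theorem 2 relies on exact arithmetic and is not a practical sampler.

## Appendix A. Related Work

**Limits of guidance.** Dandapanthula and Boffi [10] show that finite-particle plug-in guidance can fail to select between modes. Their result concerns a specific estimator. Gupta et al. [8] and Moitra et al. [9] prove hardness of posterior and reward-tilted sampling under cryptographic or complexity assumptions, using weights with a very large range. Theorem 1 is unconditional, covers all algorithms in the access model, and uses weights of bounded ratio. Unlike those results, it needs a noise floor.

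**Score query complexity.** The closest lower bounds are those of Xun and Price [6] and Chen et al. [7]. They also use random codes, and [6] shows that polynomial-cost sampling needs $\widetilde\Omega(\sqrt d)$ noise levels. Both hide information in an adversarial score error. Our scores have no error, so the base distribution itself must hide the information.

**Techniques.** Borwein and Erdélyi [11] use translation invariance to bound a function at a point by its size on a set. Erdélyi [12] proves Remez inequalities for sums of Gaussians of a single width. Lemma 2 is in this tradition, and its new ingredient is the blockwise elimination of several widths. Counting sign patterns is a standard route to approximation lower bounds [13]. Gaussian priors are a standard tool against adaptive linear measurements [14]. The sampling step in Theorem 2 is the usual discretization of stochastic localization [16, 17].

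## Appendix B. Technical Results

### B.1 Proof of Proposition 1

Write $w(Y)=w(\mu)+\nabla w(\mu)\cdot(Y-\mu)+R$, where $|R|\le\eta_2|Y-\mu|^2/2$. Substituting in (2) gives
$$g-g^{(1)}=a_t\,\frac{\mathbb E_x[R\,(Y-\mu)]-\mathbb E_x[R]\;\Sigma\nabla\log w(\mu)}{\mathbb E_x[w(Y)]}.$$
The two terms in the numerator have norms at most $\eta_2M/2$ and $\eta_2\eta\|\Sigma\|\operatorname{tr}\Sigma/2$. The denominator is at least $m$. This proves the first inequality.

For the second, use $a_tM\le\gamma_t\operatorname{tr}\Sigma$ and Tweedie's identity $a_t\Sigma=(I+(1-\bar\alpha_t)\nabla^2\log p_t)/\sqrt{\bar\alpha_t}$. ∎

### B.2 Auxiliary Lemmas

Fix $\delta,\kappa$ and put $b=\delta/16$.

**Lemma 1** (Smooth labels). *There are $\rho_0,C_F>0$, depending only on $b$, with the following property. Let $z_i$ be finitely many unit vectors with $|z_i\cdot z_j|\le\rho_0$ for $i\neq j$, and let $f_i=\pm1$. Then some $C^2$ function $F$ satisfies $F(z_i)=f_i$, and everywhere $\|\nabla^2F\|\le2+2b$ and $|F|,|\nabla F|\le C_F$.*

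*Proof.* Choose $\tau\in(0,1)$ with $(2+b/2)(1-\tau)^2>2$. Then there is $\phi\in C^2(\mathbb R)$ that vanishes on $(-\infty,\tau]$ and has $\phi(1)=1$ and $0\le\phi''\le2+b/2$. For $R\ge e$ to be fixed below, put
$$\rho_0=\frac{b\tau^2}{10R^2},\qquad F_0(z)=\sum_if_i\,\phi(z\cdot z_i).$$
Since $\rho_0\le\tau$, we have $F_0(z_i)=f_i$.

Let $|z|\le R$, and suppose exactly $j$ indices have $z\cdot z_i>\tau$. Their Gram matrix has norm at most $1+j\rho_0$. Hence $j\tau^2\le R^2(1+j\rho_0)$, which gives $j\le2R^2/\tau^2$. Therefore
$$\|\nabla^2F_0(z)\|\le(2+b/2)(1+b/5)\le2+b.$$
As $F_0$ vanishes near $0$, it follows that $|\nabla F_0|\le3|z|$ and $|F_0|\le3|z|^2/2$ on this ball.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Set $F(z)=\chi(\log|z|/\log R)\,F_0(z)$. The cutoff has gradient $O(1/(|z|\log R))$ and Hessian $O(1/(|z|^2\log R))$, with absolute constants. It therefore adds $O(1/\log R)$ to the Hessian bound. Choose $R$ to make this at most $b$. ∎

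Set
$$\rho=\min\{\rho_0,b^4/2\},\qquad L=\lceil400/\rho^2\rceil,\qquad \Gamma=e^{d/L},\qquad Q=\{-L,\dots,L\}^d.$$
Through Section B.4, $d$ is sufficiently large in terms of $\delta,\kappa$. Write $\|h\|_\square=\max_{y\in\{\pm1\}^d}|h(y)|$, and define
$$\varphi_{\beta,\theta,\lambda}(y)=y^\beta\exp(\theta\cdot y-\lambda|y|^2/2).$$

Call a set of triples $(\beta,\theta,\lambda)$ *admissible* if, for some integers $n\ge2$ and $\ell\ge1$ with $\ell\log n\le d/L^3$:

- it has at most $n$ elements;
- it has at most $\ell$ distinct *levels* $\lambda$, all in $[0,L^{-3}]$;
- together with $(\beta,\theta,\lambda)$, it contains $(\beta',\theta,\lambda)$ for every $\beta'\le\beta$.

Let $\mathcal H$ be the union, over admissible sets, of the linear spans of their functions $\varphi$. Neither the coefficients nor the vectors $\theta$ are bounded. Note that $n\le\Gamma$.

**Lemma 2** (Remez-type inequality for several levels). *There is a probability measure $\nu$ on $Q$ such that every $h\in\mathcal H$ satisfies*
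$$\nu\{z:|h(z)|\ge\Gamma^{-4}\|h\|_\square\}\ge\Gamma^{-8}.$$

*Proof.* Let $\pi(j)=(L-|j|)_+/L^2$. This is the law of the difference of two independent uniform elements of $\{0,\dots,L-1\}$. Since $\sum_j\max_{|i|\le1}\pi(j-i)=1+2/L$, we may define
$$\nu_1(j)=\frac{\max_{|i|\le1}\pi(j-i)}{1+2/L},\qquad \nu=\nu_1^{\otimes d}.$$

Take $h\in\mathcal H$ with parameters $n,\ell$, and $y\in\{\pm1\}^d$ with $|h(y)|=\|h\|_\square$. We may assume $h(y)\neq0$. Put $k=\ell L^2$, so that $n^k\le\Gamma$ and $k\le d$. Split the coordinates into $k$ nonempty blocks of size at most $2d/k$. Independently for each block $I$, draw independent uniform points $u_0,\dots,u_n\in\{0,\dots,L-1\}^I$.

**Eliminating one level in one block.** Each $\varphi_{\beta,\theta,\lambda}$ is a product over blocks. On block $I$, consider the functions $z^{\beta_I}e^{\theta_I\cdot z}$ arising from the admissible set. They span a space $W$ of dimension at most $n$. By the third admissibility condition, $W$ is translation invariant.

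The $n+1$ evaluations at the points $u_i$ are linearly dependent on $W$. So there are numbers $c_i$ with $|c_i|\le1$, and with $c_{i'}=1$ for some $i'$, such that $\sum_ic_i\psi(u_i)=0$ for all $\psi\in W$. By translation invariance, the same relation holds at the points
$$z_i=y_I+u_i-u_{i'}\in\{-L,\dots,L\}^I.$$
For a level $\lambda$, define the functional
$$\omega=\sum_{i=0}^nc_i\,e^{\lambda(|z_i|^2-|y_I|^2)/2}\,\delta_{z_i}.$$
It annihilates the block-$I$ factor of every term of $h$ at level $\lambda$. Its coefficients are bounded in absolute value by $R_I=e^{|I|/(2L)}$, and its term with $i=i'$ is exactly $\delta_{y_I}$.

Put $\bar\omega=\omega/((n+1)R_I)$, whose absolute coefficients sum to at most $1$. Every function $f$ on the block then satisfies
$$|f(y_I)|\le(2n+1)R_I\,\max\Big\{|\bar\omega f|,\ \max_{i\ne i'}|f(z_i)|\Big\}.\tag{3}$$

**Processing the blocks.** Start from the functional $\bigotimes_I\delta_{y_I}$, whose value on $h$ is $h(y)$. Visit the blocks in order. At block $I$, pick a level that has not been eliminated and form its $\bar\omega$.

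Apply (3) to the function obtained from $h$ by applying the current functionals in all other blocks. This lets us replace $\delta_{y_I}$ by $\bar\omega$, or by some $\delta_{z_i}$ with $i\neq i'$, while losing a factor of at most $(2n+1)R_I$ in absolute value. If $\bar\omega$ is used, the chosen level is eliminated: its terms contribute zero whatever happens in later blocks.

The value never becomes zero, so some level always remains. Hence $\bar\omega$ is used in fewer than $\ell$ blocks. The total loss is at most $(2n+1)^ke^{d/(2L)}\le n^{3k}\Gamma\le\Gamma^4$.

The final functional is a combination of point evaluations whose absolute coefficients sum to at most $1$. Thus, for every outcome of the random points, there is a point $z$ with the following properties:

- $|h(z)|\ge\Gamma^{-4}|h(y)|$;
- each block has the form $z_I=y_I+u_i-u_{i'}$, for a pair of indices depending on $I$;
- $i=i'$ in at most $\ell$ blocks.

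**Counting the choices.** There are at most $(n+1)^{2k}\le\Gamma^4$ such systems of index pairs. For each fixed system, the coordinates of $z$ are independent. In a block with $i\ne i'$, each coordinate has law at most $(1+2/L)\nu_1$ pointwise. In a block with $i=i'$, each is a point mass at $\pm1$, which is at most $L(1+2/L)\nu_1$.

There are at most $2d\ell/k=2d/L^2$ coordinates of the second kind. So the law of $z$ is at most
$$(1+2/L)^d\,L^{2d/L^2}\,\nu\le\Gamma^4\nu.$$
A union bound over the systems gives $1\le\Gamma^8\,\nu\{|h|\ge\Gamma^{-4}|h(y)|\}$. ∎

**Lemma 3** (Few level sets). *There are at most $\exp(\Gamma^2)$ sets of the form $\{z\in Q:h(z)\ge\tau\}$ with $h\in\mathcal H$ and $\tau\in\mathbb R$.*

*Proof.* We use Warren's theorem in the form given in [15]: if $J\ge P$, then $J$ real polynomials of degree at most $D$ in $P$ variables realize at most $(8eDJ/P)^P$ sign vectors in $\{-,0,+\}^J$.

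Pad $h=\sum_jc_j\varphi_{\beta_j,\theta_j,\lambda_j}$ to $\lfloor\Gamma\rfloor$ terms. Every entry of every $\beta_j$ is less than $\lfloor\Gamma\rfloor$, so there are at most $\Gamma^{d\Gamma}$ choices of multi-indices. Fix one choice and introduce the variables
$$x_{ji}=e^{\theta_{ji}},\qquad v_j=e^{-\lambda_j/2},\qquad c_j'=c_j\prod_ix_{ji}^{-L}.$$
For each $z\in Q$,
$$h(z)-\tau=\sum_jc_j'\,z^{\beta_j}\,v_j^{|z|^2}\prod_ix_{ji}^{z_i+L}-\tau$$
is a polynomial of degree at most $1+L^2d+2Ld$ in $\lfloor\Gamma\rfloor(d+2)+1$ variables. There are $(2L+1)^d$ such polynomials, which exceeds the number of variables. The logarithm of the total count is therefore $O_L(\Gamma d^2)\le\Gamma^2$. ∎

### B.3 Construction and Indistinguishability

**The mask.** Draw $\lfloor\Gamma^{11}\rfloor$ independent points from $\nu$. The probability that they miss some set in Lemma 3 of mass at least $\Gamma^{-8}/2$ is at most $\exp(\Gamma^2-\lfloor\Gamma^{11}\rfloor\Gamma^{-8}/2)<1$. The set in Lemma 2 is the union of a level set of $h$ and a level set of $-h$. Hence there is a set $A\subset Q$ with $|A|\le\Gamma^{11}$ and
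$$\|h\|_\square\le\Gamma^4\max_A|h|\qquad\text{for all }h\in\mathcal H.\tag{4}$$

**The code.** Let $d_1=\lfloor b^2d/(1+b^2)\rfloor$, $d_2=d-d_1\ge d/2$ and $N=2\lceil\Gamma^{42}\rceil$. Two independent uniform vectors in $\{\pm1\}^{d_2}$ have $|z\cdot z'|>\rho d_2$ with probability at most $2e^{-\rho^2d_2/2}\le2\Gamma^{-100}$. So there exist $z_1,\dots,z_N\in\{\pm1\}^{d_2}$ with $|z_i\cdot z_j|\le\rho d_2$ for all $i\ne j$. For $\sigma=\pm1$, write
$$y(\sigma,i)=(\sigma,\dots,\sigma,z_i)\in\{\pm1\}^d.$$

**The labels.** Choose $f_{2j}=-f_{2j-1}$ uniformly in $\{\pm1\}$, independently over $j$. For a set $S$ from Lemma 3 and a sign $\sigma$, Hoeffding's inequality gives
$$\Big|\sum_if_i\,\mathbf 1_S(y(\sigma,i))\Big|\le2\Gamma\sqrt N$$
except with probability at most $2e^{-4\Gamma^2}$. By a union bound, we can fix labels for which this holds for every $S$ and $\sigma$.

For $\xi\in\{-1,0,1\}$, define the probability measure
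$$P_\xi\{y(\sigma,i)\}=\frac{1+\xi\sigma f_i}{2N}.$$
Under each $P_\xi$, both $\sigma$ and $i$ are uniform. They are independent under $P_0$, and $\sigma=\xi f_i$ under $P_{\pm1}$.

With $H=\|h\|_\square$, we have $h=-H+\int_{-H}^H\mathbf 1\{h\ge\tau\}\,d\tau$ on the hypercube. Since $\sum_if_i=0$, it follows that
$$|P_\xi h-P_0h|\le\frac{4\Gamma}{\sqrt N}\|h\|_\square\le4\Gamma^{-20}\|h\|_\square\qquad\text{for all }h\in\mathcal H.\tag{5}$$

**The base laws.** For $\xi=\pm1$ and $G\in\mathbb R^A$, let
$$P_{\xi,G}=P_\xi+\Gamma^{-14}\sum_{v\in A}(d+G_v)\,\delta_v .$$
If $\|G\|_\infty\le d$, the second term is a nonnegative measure of mass at most $2d\Gamma^{-3}\le\Gamma^{-2}$. For such $G$, normalize $P_{\xi,G}$ and multiply its atoms' positions by $\Delta=B/(L\sqrt d)$. The resulting laws form $\mathcal P$, and they satisfy Assumption 2.

Let $\Pi_\xi$ be the prior on $\mathcal P$ under which $G$ is standard Gaussian conditioned on $\|G\|_\infty\le d$. We require $c\le L^{-3}$. Then $\lambda_s\Delta^2\le L^{-3}$ for all $s\ge t_0$.

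**The weight.** Put $r=\Delta\sqrt{d_2}\in[B/(2L),B/L]$ and $\kappa'=\operatorname{artanh}\kappa$. Apply Lemma 1 to the vectors $z_i/\sqrt{d_2}$ and set
$$w(y)=\exp\big(\kappa'F(y''/r)\big),$$
where $y''$ denotes the last $d_2$ coordinates. At $\Delta y(\sigma,i)$, the weight equals $(1+\kappa f_i)\cosh\kappa'$. Assumption 1 holds with
$$m=e^{-\kappa'C_F},\qquad \eta=\frac{\kappa'C_F}{r},\qquad \eta_2=\frac{e^{\kappa'C_F}\big(2\kappa'(1+b)+\kappa'^2C_F^2\big)}{r^2}.\tag{6}$$

Below, $o(1)$ refers to $d\to\infty$ with $\delta,\kappa$ fixed. It is uniform in $B$, $t$, $p\in\mathcal P$, the algorithm and its input.

**Lemma 4** (Indistinguishability). *Let $n\ge2$ and $\ell\log n\le cd$. On any fixed input, the output laws of an $(n,\ell)$-algorithm under $\Pi_1$ and $\Pi_{-1}$ are within $o(1)$ in total variation.*

*Proof.* By (1), a query $(s,x,\alpha)$ can be answered from the numbers $P_{\xi,G}\varphi_{\beta,\theta,\lambda}$ with $\beta\le\alpha$, $\theta=\Delta a_sx$ and $\lambda=\Delta^2\lambda_s$. Reveal these numbers one at a time. There are at most $n$ in total, and their triples form an admissible set.

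First let $G$ be an unconditioned standard Gaussian vector. Stop the simulation if an answer is undefined or a budget would be exceeded. Fix the algorithm's random seed.

When a new function is measured, subtract a linear combination of the earlier ones to make it orthogonal to them in $\ell^2(A)$. The resulting function $h$ lies in $\mathcal H$, and measuring it gives the same information. If $h$ vanishes on $A$, then by (4) it vanishes on the hypercube, so the answer is $0$ for both signs. Otherwise normalize it so that $\|h\|_{\ell^2(A)}=1$. The answer is
$$P_\xi h+\Gamma^{-14}d\sum_{v\in A}h(v)+\Gamma^{-14}\langle G,h\rangle .$$

For fixed $\xi$, the earlier answers reveal exactly the projections of $G$ onto the earlier directions. Each direction is determined by the preceding answers and is orthogonal to the preceding directions. By induction, $\langle G,h\rangle$ is standard Gaussian conditionally on the past.

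By (4) and (5), the conditional means for $\xi=\pm1$ differ by at most $8\Gamma^{-16}$. This is $8\Gamma^{-2}$ standard deviations. By the chain rule, the Kullback–Leibler divergence between the two transcripts is at most $32n\Gamma^{-4}\le32\Gamma^{-3}$. Apply Pinsker's inequality and average over the seed.

Finally, conditioning on $\|G\|_\infty\le d$ changes each law by at most $2\Gamma^{11}e^{-d^2/2}=o(1)$. ∎

### B.4 Proof of Theorem 1

We now regard $P_\xi$ as a law on the scaled points. Let $\mathbf e$ be the unit vector that is constant and positive on the first $d_1$ coordinates and zero elsewhere. Under $P_\xi$,
$$\mathbf e\cdot Y=\sigma\Delta\sqrt{d_1}=\sigma r\,(b+o(1)).$$
A law $p\in\mathcal P$ with sign $\xi$ is within $o(1)$ of $P_\xi$ in total variation. Since $w$ and $1/w$ are bounded independently of $d$, its weighted law $q$ is within $o(1)$ of $(1+\kappa\xi\sigma)P_\xi$.

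**Part (a).** The last two facts give $\mathrm{TV}(p_{t_0},q_{t_0})\le\mathrm{TV}(p,q)=\kappa/2+o(1)$.

Under $(1+\kappa\xi\sigma)P_\xi$, we have $\sigma=\xi$ with probability $(1+\kappa)/2$. The sign of $\mathbf e\cdot X_{t_0}$ differs from $\sigma$ with probability at most
$$\exp(-\lambda_{t_0}\Delta^2d_1/2)\le\exp\big(-b^2/(6L^2c)\big)\le\delta\kappa/4,$$
provided $c$ is small enough. Hence the probability $q_{t_0}\{\mathbf e\cdot x>0\}$ for any law with $\xi=1$ exceeds that for any law with $\xi=-1$ by at least $\kappa-\delta\kappa/2-o(1)$.

By Lemma 4, the algorithm's output falls in this halfspace with the same probability under the two priors, up to $o(1)$. So for some $p$ it errs on this event by at least $\kappa/2-\delta\kappa/4-o(1)\ge(1-\delta)\kappa/2$.

**Part (b).** At $x=0$, the factor in (1) is constant on the hypercube. It increases the relative mass of the mask by at most $e^{\lambda_t\Delta^2d/2}\le\Gamma$. The posterior is therefore within $\Gamma^{-1}$ of $P_\xi$, and it is supported in a ball of radius $2Lr$. By (2),
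$$\mathbf e\cdot g(0,t)=\xi\,a_tr\kappa b\,(1+o(1)).$$

By Lemma 4, the outputs under the two priors can be coupled to agree with probability $1-o(1)$. When they agree, their two errors sum to at least $(2-o(1))a_tr\kappa b$. Thus some $p$ has
$$\mathbb E|\hat g-g(0,t)|\ge(1-o(1))\,a_tr\kappa b.\tag{7}$$
For small $c$, this is at least $c\,a_tB$.

It remains to bound $U$. Let $\bar z=z_i/\sqrt{d_2}$ with $i$ uniform. The Gram matrix of the normalized code has norm at most $1+N\rho$. Hence $\mathbb E(v\cdot\bar z)^2\le1/N+\rho\le b^4$ for every unit vector $v$, and in particular $|\mathbb E\bar z|\le b^2$.

Since $d_1/d_2\le b^2$, under $P_\xi$ we get $|Y-\mathbb EY|\le r(1+2b)$. Also, $v\cdot Y$ has standard deviation at most $rb(1+b)$ for every unit $v$. Passing to the posterior,
$$M\le r^3b\,\big((1+2b)^2(1+b)+o(1)\big),\qquad \|\Sigma\|\operatorname{tr}\Sigma\le r^4b .$$
Together with (6), this gives
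$$\frac{U(0,t)}{a_tr\kappa b}\le\frac{\kappa'}{\kappa}\,e^{2\kappa'C_F}\Big(1+b+\frac{\kappa'C_F^2}{2}\Big)\Big((1+2b)^2(1+b)+\kappa'C_F+o(1)\Big).$$

Without the $o(1)$, the right side tends to $(1+b)^2(1+2b)^2\le e^{6b}<1+\delta/2$ as $\kappa\to0$. So for $\kappa\le\kappa_0(\delta)$ and large $d$, we have $U(0,t)\le(1+\delta/2)a_tr\kappa b$. The right side of (7) is then at least $(1-\delta)U(0,t)$.

The constants $L$ and $C_F$ depend only on $\delta$, and $B\le2Lr$. By (6), decreasing $\kappa_0$ also ensures $\eta B\le1$ and $\eta_2B^2\le m$.

**Part (c).** Let $K(x,y)$ be the density of $X_t$ given $Y=y$, and put $\bar w=w/\cosh\kappa'$. Define
$$(I_0,I_1,I_2,I_3)(x)=\int K(x,y)\,\big(1,\ \bar w(y),\ y/B,\ \bar w(y)\,y/B\big)\,p(dy).$$
By (2),
$$q_t(x)\,g(x,t)=\frac{a_tB}{\int\bar w\,dp}\,\Big(I_3-\frac{I_1I_2}{I_0}\Big),\qquad \int\bar w\,dp=1+o(1).$$
The expression in parentheses has bounded derivative on the convex cone $\{I_0>0,\ |I_1|\le I_0\sup\bar w,\ |I_2|\le I_0\}$. It is therefore Lipschitz there, with a constant independent of $d$.

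Replacing $p$ by $P_\xi$ changes each $I_j$ by $o(1)$ in $L^1(dx)$. On the support of $P_\xi$, we have $\bar w=1+\kappa\xi\sigma$, where $\sigma$ is the first lattice coordinate. With this substitution, each of the $2d+2$ scalar integrands is a member of $\mathcal H$ as a function of the lattice point, with $\ell=1$ and $n=4$.

By (5), replacing $P_\xi$ by $P_0$ now changes each scalar integral by at most $8\Gamma^{-20}\max_{y\in\{\pm\Delta\}^d}K(x,y)$. Writing $\Phi$ for the standard normal distribution function,
$$\int\max_{y\in\{\pm\Delta\}^d}K(x,y)\,dx=\big(2\Phi(\Delta\sqrt{\lambda_t})\big)^d\le(1+L^{-3/2})^d\le\Gamma .$$
So this replacement also costs $o(1)$ in $L^1(dx)$. We conclude that
$$\int|q_tg-\xi V|\,dx=o(a_tB),\qquad V(x)=a_t\kappa\,p^0_t(x)\operatorname{Cov}_{P_0}(\sigma,Y\mid X_t=x),\tag{8}$$
where $p_t^0$ is the noisy density of $P_0$. The field $V$ does not depend on $p$.

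Under $P_0$, the two groups of coordinates are independent. Hence
$$V=a_t\kappa\,\Delta\sqrt{d_1}\;p_t^0\operatorname{Var}(\sigma\mid X_t=x)\,\mathbf e.$$
The sign $\sigma$ is observed at signal-to-noise ratio $\lambda_t\Delta^2d_1\le\lambda_tB^2\le1$. Its mean posterior variance is thus at least an absolute positive constant. It follows that $c'a_tB\le\int|V|\le a_tB$ for some $c'=c'(\delta,\kappa)>0$. By (8) and Jensen's inequality, every $p\in\mathcal P$ has
$$\mathbb E|g(X,t)|^2\ge(c'-o(1))^2a_t^2B^2.\tag{9}$$

Since $|g|\le2a_tB$, projecting $\hat g$ onto the ball of that radius can only reduce its risk. So assume $|\hat g|\le2a_tB$. Let $\psi_p(x)$ be the mean of $\hat g(x)$ over the algorithm's seed. Expanding the square and using (8),
$$\mathbb E|\hat g-g|^2-\mathbb E|g|^2\ge-2\xi\int\psi_p\cdot V\,dx-o(a_t^2B^2).$$

Average over a uniform sign $\xi$ and $p\sim\Pi_\xi$. By Lemma 4, the average of $\xi\psi_p(x)$ has norm $o(a_tB)$, uniformly in $x$. Hence some $p$ has $\mathbb E|\hat g-g|^2\ge\mathbb E|g|^2-o(a_t^2B^2)$. Together with (9), this proves (c). ∎

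### B.5 Proof of Theorem 2

Measure $y$ in units of $B$. This replaces $a_t,\lambda_t$ by $a_tB,\lambda_tB^2$, so we may assume $B=1$ and $\lambda_t\le d$ for $t\ge t_0$. Normalize $w(0)=1$. On the unit ball, $e^{-1}\le w\le e$, and both $w(y)$ and $w(y)y$ are $2e$-Lipschitz.

Let $p^{\theta,\lambda}\propto e^{\theta\cdot y-\lambda|y|^2/2}p$, with mean $\mu_p(\theta,\lambda)$. Let $\varepsilon_1$ be a sufficiently small absolute multiple of $\varepsilon$, and put
$$S=d/\varepsilon_1^2,\qquad \Lambda=d+S,\qquad J=\lceil8\Lambda\rceil,\qquad D=\lceil J/\ell\rceil .$$

**Extrapolating below the floor.** We claim that, for any $\theta$ and any $\lambda\in[0,\Lambda]$, the mean $\mu_p(\theta,\lambda)$ can be computed within $e^{-\Lambda}$ at cost at most $2d\ell(17\ell)^{J/\ell}$.

At each prescribed time $s$, query the point $\theta/a_s$. Use every multi-index obtained by adding $1$ to one coordinate of $2\beta$, where $|\beta|=D-1$. The answers determine $\mathbb E|Y|^{2j}$ and $\mathbb E[|Y|^{2j}Y]$ under $p^{\theta,\lambda_s}$ for all $j<D$. The total cost is at most
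$$2d\ell\;3^{D-1}\binom{d+D-1}{D-1}\le2d\ell\,(17\ell)^{J/\ell}.$$
Here we used $3^j\binom{d+j}{j}\le(3e(1+d/j))^j$, the fact that the right side increases in $j$, and the inequalities $D-1<J/\ell$ and $J\ge d$.

Let $p'$ be any law on the unit ball that gives the same answers. For a unit vector $v$, define
$$\Psi(\lambda)=\iint v\cdot(y-y')\,e^{-\lambda(|y|^2+|y'|^2)/2}\,p^{\theta,0}(dy)\,p'^{\,\theta,0}(dy').$$
All derivatives of $\Psi$ are bounded by $2$ on $[0,\infty)$. For $j<D$, the derivative $\Psi^{(j)}(\lambda_s)$ is a multiple of
$$\mathbb E\big[v\cdot(Y-Y')\,(|Y|^2+|Y'|^2)^j\big],$$
where $Y\sim p^{\theta,\lambda_s}$ and $Y'\sim p'^{\,\theta,\lambda_s}$ are independent. By the binomial theorem, this involves only the matched moments. We may therefore replace $Y'$ by an independent copy of $Y$, and the expectation vanishes by antisymmetry.

Thus $\Psi$ has at least $\ell D\ge J$ zeros in $[0,\Lambda]$, counted with multiplicity. The Hermite remainder formula gives $|\Psi|\le2\Lambda^J/J!\le2e^{-J}$ on that interval. The double integral of the exponential factor alone is at least $e^{-\Lambda}$. Dividing by it,
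$$|v\cdot(\mu_p(\theta,\lambda)-\mu_{p'}(\theta,\lambda))|\le2e^{-7\Lambda}.$$

Define $\hat\mu(\theta,\lambda)$ by minimizing each coordinate of $\mu_{p'}(\theta,\lambda)$ over the consistent laws $p'$. By weak compactness, these minima exist and are lower semicontinuous, hence measurable, in $\theta$ and the answers. The error is at most $2\sqrt d\,e^{-7\Lambda}\le e^{-\Lambda}$. This proves the claim.

**Simulating the posterior.** Fix $\theta_*$ and $\lambda_*\in[0,d]$. Let $Y\sim p^{\theta_*,\lambda_*}$ and $\theta_s=\theta_*+sY+W_s$, where $W$ is an independent Brownian motion. By Bayes' rule, the law of $Y$ given the path up to time $s$ is $p^{\theta_s,\lambda_*+s}$. Its mean $\mu_s$ is a martingale in the unit ball, and $d\theta_s=\mu_s\,ds+dW'_s$ for a Brownian motion $W'$ [16].

Take a grid $(s_j)$ on $[0,S]$ with mesh at most $\varepsilon_1^2$ and $O(d/\varepsilon_1^4)$ points. Simulate a process $\hat\theta$ from $\theta_*$, with drift $\hat\mu(\hat\theta_{s_j},\lambda_*+s_j)$ on $[s_j,s_{j+1})$. By Girsanov's theorem and the orthogonality of martingale increments,
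$$\mathrm{KL}\big(\mathrm{Law}(\theta)\,\|\,\mathrm{Law}(\hat\theta)\big)\le\varepsilon_1^2\sum_j\mathbb E|\mu_{s_{j+1}}-\mu_{s_j}|^2+Se^{-2\Lambda}\le2\varepsilon_1^2 .$$
So the two paths can be coupled to agree with probability at least $1-\varepsilon_1$. Let $\hat Y$ be the projection of $(\hat\theta_S-\theta_*)/S$ onto the unit ball. Then
$$\mathbb E|\hat Y-Y|\le\sqrt{d/S}+2\varepsilon_1=3\varepsilon_1 .$$

**Sampling.** Take $\theta_*=0$ and $\lambda_*=0$, and include $\lambda_{t_0}$ in the grid. Then $X=\theta_{\lambda_{t_0}}/a_{t_0}$ has the same joint law with $Y$ as $X_{t_0}$. Define $\hat X$ likewise from $\hat\theta$, and accept it with probability $w(\hat Y)/e\ge e^{-2}$. For every measurable set $E$,
$$\big|\mathbb E[w(\hat Y)\mathbf 1_E(\hat X)]-\mathbb E[w(Y)\mathbf 1_E(X)]\big|=O(\varepsilon_1).$$
The accepted law is therefore within $O(\varepsilon_1)$ of $q_{t_0}$. Stopping after $O(\log(2/\varepsilon))$ trials adds at most $\varepsilon/2$ to the error.

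**Guidance.** Take $\theta_*=a_tx$ and $\lambda_*=\lambda_t$. Use $\lceil\varepsilon_1^{-2}\rceil$ independent copies of $\hat Y$ to estimate $\mathbb E_xY$, $\mathbb E_xw(Y)$ and $\mathbb E_x[w(Y)Y]$. Each estimate has expected error $O(\varepsilon_1)$, and the estimate of $\mathbb E_xw(Y)$ is at least $e^{-1}$. Substituting in (2) gives expected error $O(\varepsilon_1a_t)$.

Both algorithms call $\hat\mu$ at most $O_\varepsilon(d)$ times, and $J=O_\varepsilon(d)$. This gives the stated cost. If $\ell\ge J$, use only $J$ of the times. Then $D=1$, and each call consists of $J$ ordinary score evaluations. ∎

### B.6 Proof of Corollary 1

Apply Theorem 1 with $\delta=1/2$ and $\kappa=\kappa_0$, and set $\varepsilon_0=\kappa_0/8$. The weight has $\eta B\le1$ by part (b). An algorithm of cost less than $2$ makes no query, so it is a $(2,1)$-algorithm and fails by part (a). Hence $n^*\ge2$, and part (a) gives $\ell\log n^*>cd$.

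The upper bound follows from Theorem 2, since $(d/\ell)\log(2\ell)\ge\log(2d)$ for integers $1\le\ell\le d$.

Finally, an algorithm with $k\le d$ ordinary score evaluations is a $(2dk,k)$-algorithm. It can succeed only if $k\log(2d^2)>cd$. ∎
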